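\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rev}{rev}

\title{Fare Zone Assignment on Trees:\\ A Short Proof of the Sublogarithmic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Fare Zone Assignment}, an operator cuts a tree network with $n$ vertices into zones in order to maximize revenue. Fares are a given non-decreasing, subadditive function of the number of zone borders crossed, and travelers leave if their budget is exceeded. Hoefer, Kauther, Pabst, Peis and Tran gave a randomized $\mathcal{O}(\log n/\log\log n)$-approximation for this problem. We give a short, self-contained proof of the same guarantee, with a deterministic algorithm. Like theirs, it uses the recursive framework of Gamzu and Segev. On each level of the recursion, we replace their two algorithms and their case analysis by one dynamic program and one covering argument: every solution is the union of four solutions of a kind over which the dynamic program optimizes. The loss per level drops from $128$ to $8$.
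\end{abstract}

\section{Introduction}

Many transit operators charge for a journey according to the number of fare zones it visits. Once the price list is fixed, revenue depends on where the zone borders are drawn. A new border raises the fare of everyone who crosses it, but may drive some of these travelers away. Hoefer, Kauther, Pabst, Peis and Tran~\cite{HKPPT} studied this trade-off on tree networks. Their main result is an $\mathcal{O}(\log n/\log\log n)$-approximation in expectation, and the purpose of this paper is to give a simpler proof of it.

\paragraph{The model.}
The network is a tree $T=(V,E)$ with $n$ vertices. There are $k$ \emph{commodities}, indexed by $[k]=\{1,\dots,k\}$. Commodity $i$ has a path $P_i\subseteq E$, a weight $w_i\in\mathbb{N}$ and a budget $u_i\in\mathbb{N}_0$. The pricing function $f\colon\mathbb{N}_0\to\mathbb{R}_{\ge0}$ is non-decreasing and subadditive, that is, $f(x+y)\le f(x)+f(y)$. A base fare $f(0)>0$ is allowed. A solution is a set $F\subseteq E$ of \emph{cuts}, and it \emph{serves} $i$ if $|P_i\cap F|\le u_i$.

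\begin{definition}[\textsc{Fare Zone Assignment} (FZA), see \cite{HKPPT}]
Let $\rev_i(F)=w_i\,f(|P_i\cap F|)$ if $F$ serves $i$, and $\rev_i(F)=0$ otherwise. FZA is the problem of maximizing $\rev(F)=\sum_{i\in[k]}\rev_i(F)$ over all $F\subseteq E$.
\end{definition}

For $M\subseteq[k]$ we write $\rev_M(F)=\sum_{i\in M}\rev_i(F)$. A commodity with an empty path pays the same under every solution, so we discard such commodities. We may also assume $u_i\le|P_i|$, so that only $f(0),\dots,f(n-1)$ are ever evaluated. Logarithms are to base $2$, and running times count arithmetic operations.

\paragraph{Connections to network pricing.}
The continuous relative of FZA is the \textsc{Tollbooth} problem. There, each edge receives an arbitrary non-negative price, and a customer pays the total price of their path if they can afford it. Algorithms for \textsc{Tollbooth} can move the price of a whole subpath onto one edge, which FZA does not permit.

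\subsection{Related Work}

Guruswami et al.~\cite{GHKKKM} solve \textsc{Tollbooth} by dynamic programming when all paths share an endpoint. Elbassioni et al.~\cite{ERRS}, following Balcan and Blum~\cite{BB}, obtain an $\mathcal{O}(\log n)$-approximation on trees. They combine this dynamic program with a recursive partition and a random choice of the subtrees to be priced, which they then derandomize. Gamzu and Segev~\cite{GS} improve the ratio to $\mathcal{O}(\log n/\log\log n)$, also deterministically. They split the tree into about $\sqrt{\log n}$ parts at a time and guess the approximate total price of each segment of the \emph{skeleton} that connects these parts. Turko and Byrka~\cite{TB} extend this guarantee to cactus graphs.

The work closest to ours is that of Hoefer et al.~\cite[Section~4 and Appendix~E]{HKPPT}, who carry the approach of Gamzu and Segev over to FZA. On each level they run one algorithm off the skeleton and another on it, each with its own dynamic program. The second algorithm picks a random root for every active segment. The analysis separates inner from outer commodities and uses three notions of a ``nice'' commodity. We know of no other proof of their result. Fiorini et al.~\cite{FLPP} recently studied a different zoning problem, in which the budgets are hard constraints.

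\subsection{Our Contribution}

\paragraph{Approximation result.}
We show that FZA on trees with $n\ge3$ vertices has a deterministic polynomial-time approximation algorithm with ratio $8\lceil 2\log n/\log\log n\rceil$, for every non-decreasing, subadditive $f$ (Corollary~\ref{cor:main}). This implies the main result of~\cite{HKPPT} (Corollary~6 there) and has the same asymptotic ratio. The proof relies on no external result.

\paragraph{What becomes simpler.}
We make two changes. First, we keep each segment together with the subtrees hanging from it, and optimize this whole \emph{piece} for travelers leaving through either end (Section~\ref{sec:dp}). This removes the separate algorithm off the skeleton and the choice of roots. Second, we never ask where an optimal solution places most of the cuts on a given path. Instead, we write the entire optimum as a union of four solutions that are feasible for our dynamic program (Lemma~\ref{lem:cover}). A single use of subadditivity then replaces the analysis of inner, outer and nice commodities.

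\paragraph{What is borrowed.}
The recursion and the guessing of rounded totals on segments are due to~\cite{GS}. Leaving a random half of the instance unpriced, and derandomizing this choice by pairwise independence, is a standard device in pricing~\cite{BB,ERRS,GS}. Our dynamic program extends the rooted ones in~\cite{GHKKKM,HKPPT}. Using subadditivity to round the number of cuts on one segment to a power of two appears in~\cite[Appendix~E.3]{HKPPT}. Lemma~\ref{lem:hubs} combines the folklore greedy tree separator with closure under least common ancestors (see~\cite[Lemma~1]{FLMS}).

\section{Warm-Up---Trees with Two Terminals}
\label{sec:dp}

We begin with the dynamic program. Let $\delta_F(u,v)$ denote the number of edges of $F$ on the path between $u$ and $v$.

\begin{proposition}\label{prop:dp}
Let $Q$ be a tree with at most $n$ vertices, let $\sigma$ be the path between two (possibly equal) vertices $a$ and $b$, and let $p\in\{0,\dots,|\sigma|\}$. Given a table $g_v\colon\{0,\dots,n-1\}^2\to\mathbb{R}$ for every vertex $v$, we can find in $\mathcal{O}(n^3)$ time an edge set $F$ that maximizes
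\[
\sum_{v} g_v\bigl(\delta_F(a,v),\,\delta_F(b,v)\bigr)\qquad\text{subject to}\qquad |F\cap\sigma|=p.
\]
\end{proposition}

\begin{proof}
Root $Q$ at $a$. A vertex $v$ is in \emph{state} $(x,y)$ if the $a$--$v$-path has $x$ cuts on $\sigma$ and $y$ cuts outside $\sigma$. Call this state \emph{forbidden} if $x>p$, or if $v=b$ and $x\neq p$. Then $|F\cap\sigma|=p$ holds if and only if no vertex is in a forbidden state. In that case
\[
\delta_F(a,v)=x+y\qquad\text{and}\qquad\delta_F(b,v)=p-x+y,
\]
since the two paths use complementary parts of $\sigma$ and coincide outside $\sigma$.

For $w\ne a$, let $s_w=1$ if the edge from $w$ to its parent lies on $\sigma$, and $s_w=0$ otherwise. For every vertex $v$ and every state $(x,y)$ that it can take, set $R_v(x,y)=-\infty$ if the state is forbidden, and otherwise
\[
R_v(x,y)=g_v(x+y,\;p-x+y)+\sum_{w\text{ child of }v}\max\bigl\{R_w(x,y),\;R_w(x+s_w,\;y+1-s_w)\bigr\}.
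\]
The two options correspond to leaving the edge $\{v,w\}$ uncut and to cutting it. By induction from the leaves, $R_v(x,y)$ is the largest total contribution of $v$ and its descendants when $v$ is in state $(x,y)$, where a forbidden state contributes $-\infty$. Hence $R_a(0,0)$ is the optimal value, and tracing back the maxima gives $F$. Each vertex has $\mathcal{O}(n^2)$ states, which yields the running time.
\end{proof}

\section{Sublogarithmic Approximation}
\label{sec:sublog}

The algorithm removes a few vertices from the tree, handles the commodities that visit them, and recurses on the remaining components.

\begin{definition}
A non-empty set $H\subseteq V$ is a \emph{hub set} if every component of $T-H$ has at most two neighbors in $H$. Its elements are called \emph{hubs}. A commodity \emph{visits} $H$ if some vertex of its path, possibly an endpoint, is a hub.
\end{definition}

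\begin{lemma}\label{lem:hubs}
Given a tree $T$ with $m$ vertices and an integer $d\ge2$, we can compute in polynomial time a hub set $H$ with $|H|\le2d$ such that every component of $T-H$ has at most $m/d$ vertices.
\end{lemma}

\begin{proof}
Root $T$ and process its vertices, children before parents. When we reach $v$, let $C_v$ consist of $v$ and all descendants that can be reached from $v$ without meeting a hub. Make $v$ a hub if (i) $|C_v|>m/d$, or (ii) at least two of the hubs chosen so far are adjacent to $C_v$.

A component of $T-H$ with topmost vertex $v$ equals $C_v$. As $v$ is not a hub, the component has at most $m/d$ vertices and at most one neighbor besides the parent of $v$. In particular, $H\neq\emptyset$.

The sets $C_v$ with $v\in H$ are disjoint, so at most $d$ hubs satisfy (i). Form a forest on $H$ by linking each hub to the nearest hub above it, if there is one. A hub satisfying (ii) has at least two children in this forest, so there are no more of these hubs than there are leaves. All leaves satisfy (i), and hence $|H|\le 2d$.
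\end{proof}

\begin{theorem}\label{thm:level}
Suppose we are given an instance of FZA and a hub set $H$ that every commodity visits. Then an $8$-approximate solution can be computed deterministically in time $(\log n+2)^{|H|}\cdot\operatorname{poly}(n,k)$.
\end{theorem}

We prove Theorem~\ref{thm:level} in Section~\ref{sec:level}, after deriving the main result from it.

\begin{corollary}\label{cor:main}
FZA on trees with $n\ge3$ vertices has a deterministic polynomial-time approximation algorithm with ratio $8\lceil2\log n/\log\log n\rceil=\mathcal{O}(\log n/\log\log n)$.
\end{corollary}

\begin{proof}
Fix $d=\lceil\sqrt{\log n}\,\rceil\ge2$ for the entire recursion. Each call receives a subtree $T'$ and the commodities whose paths lie in $T'$. If $T'$ is a single vertex, the call returns $\emptyset$. Otherwise, it computes a hub set $H$ of $T'$ by Lemma~\ref{lem:hubs}. Let $T_1,\dots,T_q$ be the components of $T'-H$. The commodities split into the set $M_0$ of those that visit $H$ and the sets $M_j$, $j\in[q]$, of those that lie in $T_j$. We compute $F_0$ by applying Theorem~\ref{thm:level} to $T'$ and $M_0$, and $F_j$ by recursing on $T_j$. The call returns the better of $F_0$ and $F_1\cup\dots\cup F_q$.

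Let $A$ be the revenue of the returned set and let $F^*$ be optimal, both for the commodities of this call. We show by induction on $\ell\ge0$ that $\rev(F^*)\le8\ell A$ whenever $T'$ has at most $d^\ell$ vertices. A single vertex carries no commodities, so both sides are zero. Otherwise $\ell\ge1$, each $T_j$ has at most $d^{\ell-1}$ vertices, and
\[
\rev(F^*)=\sum_{j=0}^{q}\rev_{M_j}(F^*)\le8\rev_{M_0}(F_0)+8(\ell-1)\sum_{j=1}^{q}\rev_{M_j}(F_j)\le8A+8(\ell-1)A.
\]
The last step uses that the $T_j$ are disjoint, so that $F_1\cup\dots\cup F_q$ earns exactly $\rev_{M_j}(F_j)$ from $M_j$. For $T'=T$ we can take $\ell=\lceil2\log n/\log\log n\rceil$.

Each vertex is a hub in at most one call, so Theorem~\ref{thm:level} is applied at most $n$ times. Each application takes polynomial time because $(\log n+2)^{2d}=2^{\mathcal{O}(\sqrt{\log n}\,\log\log n)}=n^{o(1)}$.
\end{proof}

\subsection{Hub Algorithm---Proof of Theorem~\ref{thm:level}}
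\label{sec:level}

\paragraph{Pieces and segments.}
A \emph{piece} is either a component of $T-H$ together with its edges to hubs, or a single edge between two hubs. The pieces are subtrees whose edge sets partition $E$. A non-hub belongs to exactly one piece, which contains all its incident edges. Each piece $Q$ contains one or two hubs. We call them $a_Q$ and $b_Q$, with $a_Q=b_Q$ if there is only one. The path $\sigma_Q$ between them is the \emph{segment} of $Q$. Fewer than $|H|$ segments are non-empty, since replacing each of them by a single edge gives a forest on $H$.

\paragraph{Colorings.}
Let $r=\lceil\log n\rceil$ and give the pieces distinct labels $\lambda(Q)\in\{0,1\}^r$. Each $\xi\in\{0,1\}^r$ defines a coloring in which piece $Q$ has color $\langle\xi,\lambda(Q)\rangle\bmod 2$. A non-hub takes the color of its piece, and hubs remain uncolored. Let $M_\xi$ be the set of commodities that have at most one endpoint of each color.

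A commodity with a hub as an endpoint belongs to every $M_\xi$. Any other commodity has its endpoints in two different pieces, because it visits $H$. Two distinct labels receive different colors for exactly half of all $\xi$. Therefore,
\begin{equation}\label{eq:half}
\text{every commodity belongs to $M_\xi$ for at least half of all $\xi\in\{0,1\}^r$.}
\end{equation}

\paragraph{Description of the algorithm.}
A \emph{guess} $(\xi,c,p)$ consists of a vector $\xi\in\{0,1\}^r$, a color $c\in\{0,1\}$, and, for each piece $Q$ of color $c$, a number $p(Q)\in\{0,1,2,4,8,\dots\}$ with $p(Q)\le|\sigma_Q|$. A set $F\subseteq E$ \emph{conforms} to this guess if all its edges lie in pieces of color $c$, and $|F\cap\sigma_Q|=p(Q)$ for each such piece $Q$.

For every guess $(\xi,c,p)$, the algorithm computes a conforming set that maximizes $\rev_{M_\xi}$. Among these sets, it returns one of largest total revenue, which we call $F_{\mathrm{ALG}}$.

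\paragraph{Running time.}
There are fewer than $2n$ vectors $\xi$. There are at most $\log n+2$ choices for each $p(Q)$, and only one if $\sigma_Q$ is empty. So there are at most $4n(\log n+2)^{|H|}$ guesses, and the next lemma gives the claimed running time.

\begin{lemma}\label{lem:opt}
For every guess $(\xi,c,p)$, a conforming set that maximizes $\rev_{M_\xi}$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $F$ be conforming, let $i\in M_\xi$, and let $Q$ be a piece of color $c$ that shares an edge with $P_i$. Each end of the path $P_i\cap Q$ is either a hub or an endpoint of $P_i$ of color $c$. If both ends are hubs, then $P_i\cap Q=\sigma_Q$, which carries exactly $p(Q)$ cuts. Let $z_i$ be the sum of $p(Q)$ over all pieces of this kind. This number depends on the guess but not on $F$.

If $P_i$ has no endpoint of color $c$, then $|P_i\cap F|=z_i$, and $\rev_i$ is constant on conforming sets. Otherwise, since $i\in M_\xi$, the path has exactly one endpoint $v$ of color $c$. In the piece $Q$ containing $v$, it runs from $v$ to a hub $h_i\in\{a_Q,b_Q\}$, and
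\[
|P_i\cap F|=z_i+\delta_F(h_i,v).
\]
So the total revenue from the commodities of $M_\xi$ that end in $v$ is a function $g_v$ of $\delta_F(a_Q,v)$ and $\delta_F(b_Q,v)$, which we can tabulate from the guess. With $g_v=0$ for hubs $v$, every conforming $F$ satisfies
\[
\rev_{M_\xi}(F)=\text{const}+\sum_{Q\text{ of color }c}\ \sum_{v\in Q}g_v\bigl(\delta_F(a_Q,v),\,\delta_F(b_Q,v)\bigr).
\]
Both the inner sum and the constraint $|F\cap\sigma_Q|=p(Q)$ involve only edges of $Q$. It thus suffices to apply Proposition~\ref{prop:dp} to each piece of color $c$ and to take the union of the results.
\end{proof}

\paragraph{Approximation guarantee.}
The analysis rests on the following fact, which does not involve the commodities.

\begin{lemma}\label{lem:cover}
Fix $\xi\in\{0,1\}^r$. Every set $F\subseteq E$ is the union of four sets, each of which conforms to some guess with first entry $\xi$.
\end{lemma}

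\begin{proof}
For each piece $Q$, let $p(Q)$ be the largest element of $\{0,1,2,4,8,\dots\}$ that is at most $|F\cap\sigma_Q|$. Then $p(Q)\le|F\cap\sigma_Q|\le2p(Q)$. Obtain $F'$ from $F$ by keeping, on each segment $\sigma_Q$, only the $p(Q)$ cuts nearest to $a_Q$. Obtain $F''$ in the same way from the $p(Q)$ cuts nearest to $b_Q$. Both sets retain all cuts outside the segments, so $F=F'\cup F''$. Now split each of $F'$ and $F''$ in two according to the colors of the pieces. The two parts of color $c$ conform to $(\xi,c,p)$, with $p$ restricted to the pieces of color $c$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:level})]
Let $F^*$ be optimal. By \eqref{eq:half} and averaging, some $\xi$ satisfies $\rev(F^*)\le2\rev_{M_\xi}(F^*)$. For this $\xi$, write $F^*=G_1\cup\dots\cup G_4$ as in Lemma~\ref{lem:cover}.

Every commodity $i$ satisfies $\rev_i(F^*)\le\sum_{j=1}^4\rev_i(G_j)$. Indeed, if $F^*$ does not serve $i$, the left-hand side is zero. If it does, then so do its subsets $G_j$, and monotonicity and subadditivity give
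\[
f(|P_i\cap F^*|)\le f\Bigl(\sum_{j=1}^4|P_i\cap G_j|\Bigr)\le\sum_{j=1}^4f(|P_i\cap G_j|).
\]
Each $G_j$ conforms to a guess with first entry $\xi$, and for that guess the algorithm maximizes $\rev_{M_\xi}$ over all conforming sets. As revenues are non-negative, $\rev_{M_\xi}(G_j)\le\rev(F_{\mathrm{ALG}})$. Altogether,
\[
\rev(F^*)\le2\rev_{M_\xi}(F^*)\le2\sum_{j=1}^4\rev_{M_\xi}(G_j)\le8\rev(F_{\mathrm{ALG}}).\qedhere
\]
\end{proof}

\end{document}
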